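# Sharp Conditions on the Contact Kernel in Nonlocal Epidemic Models with Age and Space Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azmi and Schlosser proved local well-posedness in $L^2$ for age- and space-structured epidemic models whose kernel is bounded in the variables of the susceptible and square integrable in those of the infective. We study how far the dependence on age can be relaxed. Contacts are described by a measure on pairs of ages, and the answer depends on the distribution $\kappa$ of the age gap. Local well-posedness with Lipschitz dependence persists if $\kappa$ has a square integrable density, and this condition is necessary away from the extreme ages.

Uniqueness has a different threshold. Consider an SVIR model with a positive continuous transmission coefficient and the age kernel $|h|^{-1/2}\omega(\log_2(1/|h|))$, where $\omega$ has power-like growth. Nonnegative solutions are unique for all $L^2$ data if and only if $\int^\infty r^{-1/3}\omega(r)^{-2/3}\,dr=\infty$. Otherwise an epidemic can start without any infectives, whatever the bounded vaccination rate.

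Finally, for bounded data, optimal controls for two classes of convex costs exist if $\hat\kappa$ vanishes at infinity. If it does not, and there is homogeneous background mixing, a vaccination problem with a convex tracking cost has no solution.

**MSC:** 35Q92, 92D30, 35A02, 49J20, 42A38

## 1 Introduction

In an age-structured epidemic model, a kernel records who infects whom. Measured contact patterns concentrate near a few curves in the plane of ages, such as those formed by classmates or by parents and children [9]. It is therefore natural to ask how concentrated a kernel may be.

Azmi and Schlosser [2] study a general model with age and space structure. They assume that the kernel $k_0(a,a',x,\xi)$ satisfies

$$\operatorname*{ess\,sup}_{a,x}\ \|k_0(a,\cdot,x,\cdot)\|_{L^2}<\infty, \tag{1}$$

and prove local existence, uniqueness and Lipschitz dependence for square integrable data [2, Thm. 2.15]. For controls that enter linearly, they obtain an optimal control by weak convergence, provided that the kernel is also nonlocal in time and factorizes [2, Rem. 3.2].

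We find the limits of these results as far as the age variables are concerned. Two individuals keep their age difference for life, so the relevant object is the distribution $\kappa$ of the age gap between contacts.

1. **Well-posedness.** The local theory holds whenever $\kappa\in L^2$, even if the kernel is a singular measure (Theorem 2.2). If this condition fails away from the extreme ages, some model has no solution for arbitrarily small data. The SVIR model then has no modulus of continuity on any ball of data (Theorem 2.5).
2. **Uniqueness.** For the SVIR model and a scale of kernels just outside $L^2$, we give a necessary and sufficient condition for uniqueness of nonnegative solutions (Theorem 3.1). In particular, uniqueness of the weak solutions of [2] fails for a kernel that satisfies (1) with $L^q$ in place of $L^2$ for every $q<2$ (Corollary 3.2).
3. **Optimal control.** For bounded data, the weak convergence argument needs only $\hat\kappa\to0$ at infinity (Theorem 4.3). Under homogeneous background mixing, this condition is necessary if all convex costs are admitted (Theorem 4.4).

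### 1.1 The State Model

Let $\Omega$ be a smooth bounded domain, $A<\infty$ the maximal age, $\mathcal I=(0,A)$ and $\delta=\partial_t+\partial_a$. The state $y=(y_1,\dots,y_d)$ solves

$$\begin{gathered}\delta y+Ly+\Lambda(y)y+K(u)y=\sigma(a)\Delta y,\\ y(t=0)=y_0,\qquad y(a=0)=\int_{\mathcal I}\beta y\,da,\qquad \partial_\nu y|_{\partial\Omega}=0.\end{gathered}\tag{2}$$

A *control* is a measurable function with $0\le u(t,a,x)\le\bar u$, where $\bar u>0$ is fixed.

A *contact measure* is a measure $m(da,da')=m_a(da')\,da$, where $(m_a)$ is a Borel family of nonnegative measures on $\mathcal I$ with $\sup_a m_a(\mathcal I)<\infty$. Its *gap measure* $\kappa$ is the image of $m$ under $(a,a')\mapsto a-a'$.

**Assumption 1.1.** The matrices $L(a,x)$ and $\beta(a,x)$ are bounded, $K$ is linear, and $\sigma$ is diagonal, continuous and positive on $\overline{\mathcal I}$. Moreover $\Lambda=\Lambda_0+\Lambda_m$, where $\Lambda_0$ is an integral operator with a kernel as in (1), and

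$$\Lambda_m(y)^{hi}(t,a,x)=\int_{\mathcal I}\int_\Omega k^{hij}(a,a',x,\xi)\,y_j(t,a',\xi)\,d\xi\,m_a(da').$$

Here $k$ is Borel and $\sup_{a,a',x}\|k(a,a',x,\cdot)\|_{L^2(\Omega)}<\infty$.

The case $m=0$ is the setting of [2]. As there, the main example is

$$\begin{aligned}
\delta S-\sigma_S\Delta S&=cV-(u+\mu+\ell)S,\\
\delta V-\sigma_V\Delta V&=uS-(\mu+c+\varphi_1\ell)V,\\
\delta I-\sigma_I\Delta I&=\ell\,(S+\varphi_1V+\varphi_2R)-(\mu+\mu_I+\gamma)I,\\
\delta R-\sigma_R\Delta R&=\gamma I-(\mu+\varphi_2\ell)R.
\end{aligned}\tag{SVIR}$$

All newborns are susceptible, $S(a=0)=\int\tilde\beta\,(S+V+I+R)\,da$, and the force of infection is

$$\ell=\Lambda(I):=\int_{\mathcal I}\int_\Omega\lambda(a,a',x,\xi)\,I(t,a',\xi)\,d\xi\,m_a(da').$$

**Assumption 1.2.** In (SVIR), the coefficients $c,\mu,\mu_I,\gamma,\varphi_1,\varphi_2,\tilde\beta$ are bounded nonnegative functions of $(a,x)$. The function $\lambda$ is continuous and strictly positive on $\overline{\mathcal I}^2\times\overline\Omega^2$.

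Both assumptions are in force throughout.

### 1.2 Related Works

The closest work is [2], from which we take the model and the treatment along characteristics. A wave-type variant is studied in [11]. The recent papers [14], on bilinear control, and [8], on an $L^1$ theory without space, assume bounded kernels. Transmission within a single cohort is classical for bounded densities [3], and measure kernels occur in final size equations [13]. We know of no earlier necessary condition on the kernel in (2).

Several tools are borrowed. Bilinear estimates and weak continuity along characteristics go back to Tartar's work on discrete kinetic models [12]. Our uniqueness proof follows the Osgood-type strategy of Yudovich [15]. Nonzero solutions issuing from zero data are known for semilinear heat equations [4]. Passing to the limit in the product $uS$ is standard in optimal harvesting [1]. Lemma 4.1 is classical harmonic analysis [5, 7].

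### 1.3 Organization of the Paper

Section 2 treats well-posedness, and Section 3 proves the uniqueness criterion. Section 4 concerns optimal controls. Section 5 applies the results to specific kernels.

### 1.4 Notation

Put $H=L^2(\Omega)^d$, $\mathcal V=H^1(\Omega)^d$, $\mathcal H=L^2(\mathcal I,H)$ and $Q=(0,T)\times\mathcal I$. The weak solutions of [2] belong to $C([0,T],\mathcal H)$ and to

$$Y=\{y\in L^2(Q,\mathcal V):\delta y\in L^2(Q,\mathcal V')\}.$$

The *cohort* $s\in(-T,A)$ consists of the points $(t,s+t)$ with $t\in J_s=[t_s,\min\{T,A-s\}]$, where $t_s=\max\{0,-s\}$. Functions of $s$ are extended by zero to $\mathbb R$.

Let $X_p$ be the space of measurable $y$ that are continuous in $H$ along almost every cohort and satisfy

$$\|y\|_{X_p}=\|y^*\|_{L^p}<\infty,\qquad y^*(s)=\max_{t\in J_s}\|y(t,s+t)\|_H .$$

As in [2, Thm. 2.6], dominated convergence gives $X_2\subset C([0,T],\mathcal H)$. The norm of $f$ in $F_p$ is the $L^p$ norm of $s\mapsto\int_{J_s}\|f(t,s+t)\|_H\,dt$.

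If $\mathcal N$ is a null set of cohorts, Fubini's theorem gives $\kappa(s-\mathcal N)=0$ for almost every $s$. Hence $\Lambda_m(y)$ is well defined for $y\in X_p$. We write $\lesssim$ for inequalities up to a constant.

## 2 Well-Posedness of the State Equation

### 2.1 The Linear Equation

Let $P(a,r)=\exp(\Delta\int_r^a\sigma)$ be the Neumann heat propagator. We say that $y\in X_p$ solves $\delta y-\sigma\Delta y=f$, with the side conditions of (2), if on almost every cohort

$$y(t,s+t)=P(s+t,s+t_s)\,y^{\rm in}(s)+\int_{t_s}^tP(s+t,s+r)f(r,s+r)\,dr. \tag{3}$$

Here $y^{\rm in}(s)=y_0(s)$ for $s>0$, and $y^{\rm in}(s)=\int\beta(a)\,y(-s,a)\,da$ for $s<0$. A solution of (2) is a solution with $f=-(L+\Lambda(y)+K(u))y$. Every weak solution in the sense of [2] is such a solution, as one sees by restricting it to cohorts.

**Lemma 2.1.** Let $p\in\{2,\infty\}$, $y_0\in L^p(\mathcal I,H)$ and $f\in F_p$. Then (3) has a unique solution, and

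$$\|y\|_{X_p}\lesssim\|y_0\|_{L^p(\mathcal I,H)}+\|f\|_{F_p}$$

uniformly for bounded $T$. The map $(y_0,f)\mapsto y$ is also bounded from $\mathcal H\times L^2(Q,H)$ to $Y$.

*Proof:* Since $P$ is a contraction, $y^*(s)\le\|y^{\rm in}(s)\|_H+\int_{J_s}\|f\|_H$. For $s>0$, formula (3) is explicit. For $s<0$ we have $\|y^{\rm in}(s)\|_H\lesssim\int_s^Ay^*$, so (3) is a Volterra equation in $-s$. Picard iteration and Gronwall's lemma give the first claim. The second is the parabolic energy estimate on each cohort, integrated in $s$. ∎

### 2.2 The Nonlinear Equation

**Theorem 2.2.** Suppose that $p=2$ and $\kappa$ has a density in $L^2(\mathbb R)$, or that $p=\infty$ and $m$ is arbitrary. For every $\rho>0$ there is $T^*>0$ such that (2) has a unique solution in $X_p$ on $[0,T^*]$, for all controls and all $\|y_0\|_{L^p(\mathcal I,H)}\le\rho$. The solution is Lipschitz in $(y_0,u)\in L^p(\mathcal I,H)\times L^\infty$.

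*Proof:* When cohort $s$ has age $a$, a contact of age $a'$ belongs to cohort $s-(a-a')$. Let $\kappa_s$ be the gap measure of the restriction of $m$ to $\{a\in s+J_s\}$. Then

$$\int_{J_s}\|\Lambda(y)(t,s+t)\|_{L^\infty(\Omega)}\,dt\lesssim\int y^*(s-h)\,\kappa_s(dh)+T\|y^*\|_{L^2}. \tag{4}$$

We have $\kappa_s\le\kappa$ and $\kappa_s(\mathbb R)\le CT$. If $p=\infty$, the right-hand side of (4) is therefore $O(T)\|y\|_{X_\infty}$. If $p=2$, the densities satisfy, for every $M>0$,

$$\|\kappa_s\|_{L^2}^2\le CMT+\int_{\{\kappa>M\}}\kappa^2\,dh .$$

Thus $\sup_s\|\kappa_s\|_{L^2}\to0$ as $T\to0$, and we apply the Cauchy–Schwarz inequality in (4). In both cases,

$$\|\Lambda(y)z\|_{F_p}\le\varepsilon(T)\|y\|_{X_p}\|z\|_{X_p},\qquad\varepsilon(T)\to0\ \text{ as } T\to0.$$

Also $\|(L+K(u))y\|_{F_p}\lesssim T\|y\|_{X_p}$. By Lemma 2.1, for small $T$ equation (2) is a fixed-point problem for a uniform contraction on a ball of radius $C\rho$. The contraction is Lipschitz in $(y_0,u)$, hence so is its fixed point. The same estimates on successive short intervals give uniqueness in all of $X_p$. ∎

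### 2.3 The SVIR Model with a Prescribed Force of Infection

Write $|y|_1$ for the sum of the $L^1(\Omega)$ norms of the components, and write $\bar S,\bar I$ for integrals over $\Omega$. In this subsection we read (3) in $L^1(\Omega)^4$, and require the maximum of $|y|_1$ along cohorts to be in $L^2$.

For nonnegative $y_0\in\mathcal H$, define $N\in L^2(\mathbb R)$ by

$$N(s)=|y_0(s)|_1\quad(0<s<A),\qquad N(s)=\|\tilde\beta\|_\infty e^{\|\tilde\beta\|_\infty T}\int_{\mathcal I}|y_0|_1\,da\quad(-T<s<0).$$

A *force* is a measurable $\ell\ge0$ such that $\|\ell\|_{L^\infty(\Omega)}$ is integrable along almost every cohort.

**Lemma 2.3.** For each control and each force $\ell$, the linear system (SVIR) has a unique solution $y[\ell]$. It is nonnegative and has the following properties.

(a) $|y[\ell](t,s+t)|_1\le N(s)$.

(b) Let $Z_t(s)$ be the maximum of $|y[\ell]-y[\tilde\ell]|_1$ on cohort $s$ up to time $t$. Let $D_r(s)=\|(\ell-\tilde\ell)(r,s+r)\|_{L^\infty(\Omega)}$ for $r\in J_s$, and $D_r(s)=0$ otherwise. Then for $1\le p\le\infty$,

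$$\|Z_t\|_{L^p}\lesssim\int_0^t\|ND_r\|_{L^p}\,dr .$$

(c) For $s>0$, put $W(t,s)=\int_0^t\operatorname{ess\,inf}_x\ell(r,s+r,x)\,dr$ and $C_0=\bar u+\|\mu+\mu_I+\gamma\|_\infty$. Then

$$\bar I(t,s+t)\ge e^{-C_0t}\Big(\bar I_0(s)+\bar S_0(s)\big(1-e^{-W(t,s)}\big)\Big).$$

*Proof:* On a cohort, the reaction matrix has nonnegative off-diagonal entries and nonpositive column sums. The propagator is therefore positive and contracts $|\cdot|_1$. The birth law is solved as in Lemma 2.1, and Gronwall's lemma gives (a).

The difference $y[\ell]-y[\tilde\ell]$ solves the system with force $\ell$ and a source of norm $\lesssim ND_r$. Hence

$$Z_t(s)\lesssim\mathbf 1_{(-t,0)}(s)\,\|Z_{-s}\|_{L^1}+\int_0^tN(s)D_r(s)\,dr .$$

Integration in $s$ and Gronwall's lemma give (b) for $p=1$. Inserting that bound in the first term gives (b) for all $p$.

Along a cohort, $(\bar S+\bar I)'\ge-C_0(\bar S+\bar I)$ and $\bar I'\ge W'\bar S-C_0\bar I$. So $g=\bar S_0+\bar I_0-e^{C_0t}\bar I$ satisfies $g'\le-W'g$ and $g(0)=\bar S_0$. This proves (c). ∎

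Put $\Phi(\ell)=\Lambda(I[\ell])$. By a *nonnegative solution* of (SVIR) we mean $y[\ell]$ for a fixed point $\ell$ of $\Phi$. By (4), this includes every nonnegative solution in $X_2$, and so every nonnegative weak solution in the sense of [2].

**Corollary 2.4.** Let $m$ and $T$ be arbitrary, and let $y_0\in L^\infty(\mathcal I,H)$ be nonnegative. Then (SVIR) has a unique nonnegative solution on $[0,T]$. It is bounded in $X_\infty\cap Y$ uniformly in the control.

*Proof:* Now $N$ is bounded, so $\Phi$ has bounded range in $L^\infty$. By Lemma 2.3(b) with $p=\infty$, an iterate of $\Phi$ is a contraction. The fixed point is bounded, so Lemma 2.1 and Gronwall's lemma give the stated bounds. ∎

### 2.4 Necessity of Square Integrable Age Gaps

**Theorem 2.5.** Suppose that, for some compact subset of $\mathcal I\times\mathcal I$, the gap measure of the restriction of $m$ has no density in $L^2$.

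(a) There is a model (2) with two compartments, and there are arbitrarily small $y_0\in\mathcal H$, for which no solution in $X_2$ exists on any time interval.

(b) For every SVIR model and all $T,\rho>0$, there is $c_0>0$ with the following property. For each $\varepsilon>0$ there are bounded $S_0,I_0\ge0$ with $\|S_0\|_{L^2}=\rho$ and $\|I_0\|_{L^2}\le\varepsilon$ such that, for every control, the solution with datum $(S_0,0,I_0,0)$ satisfies $\|I\|_{L^2(Q\times\Omega)}\ge c_0$.

The datum $(S_0,0,0,0)$ gives $I=0$, so (b) excludes uniform continuity on any ball of data. In particular, for $m$ with compact support in $\mathcal I\times\mathcal I$, the conclusion of Theorem 2.2 with $p=2$ holds for all models if and only if $\kappa\in L^2$.

*Proof:* By compactness, some point $(a_*,a_*')\in\mathcal I^2$ has no neighbourhood on which the gap measure is in $L^2$. Fix $0<\tau_0<\min\{a_*,a_*',(A-a_*)/2\}$.

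We claim that for all $\tau\in(0,\tau_0]$ and $\varepsilon,M>0$ there are a nonnegative $f\in C_c(\mathcal I)$ and an open interval $G\subset(0,a_*)$ with

$$\|f\|_{L^2}\le\varepsilon,\qquad W_f(\tau,s):=\int_0^\tau\!\!\int f(a'-t)\,m_{s+t}(da')\,dt\ge M\quad(s\in G). \tag{5}$$

Let $\kappa'$ be the gap measure of $m$ restricted to the open square of side $\tau/2$ centred at $(a_*,a_*')$. For $s$ near $s_0=a_*-\tau/2$, this square lies in $\{s<a<s+\tau\}$. Therefore $W_f(\tau,s)\ge(\kappa'*f)(s)$.

The image of $\kappa'$ under $h\mapsto s_0-h$ is supported in $[a_*'-\tau,a_*']\subset\mathcal I$ and has no $L^2$ density. By the Riesz representation theorem, some nonnegative $f\in C_c(\mathcal I)$ with $\|f\|_{L^2}\le\varepsilon$ has $(\kappa'*f)(s_0)>M$. Since $\kappa'*f$ is continuous, (5) follows.

(a) Take $\beta=0$ and

$$\delta y_1=\Delta y_1,\qquad\delta y_2=\Delta y_2+\frac{y_2}{|\Omega|}\int_{\mathcal I}\int_\Omega y_1\,d\xi\,m_a(da').$$

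Apply (5) with the parameters $(\tau_0/n,\,2^{-n}\varepsilon,\,n)$ to obtain $f_n$ and $G_n$. Choose $g_n\ge0$ supported in $G_n$ with $\|g_n\|_{L^2}=2^{-n}\varepsilon$. Let $y_0=(f,g)$, where $f=\sum f_n$ and $g=\sum g_n$.

Any solution satisfies $y_2(t,s+t)=g(s)e^{W_f(t,s)}$. For $0<t\le\tau_0$ and all large $n$, this gives $\|y_2(t)\|_{L^2}\gtrsim2^{-n}e^n\varepsilon$. Hence $y(t)\notin\mathcal H$.

(b) Fix $\tau=\min\{\tau_0,T/2\}$. Let $I_0=|\Omega|^{-1/2}f$, and let $S_0$ be the multiple of $\mathbf 1_G$ with norm $\rho$. Lemma 2.3(c) gives $\bar I(t,a')\gtrsim f(a'-t)$. Since $\min\lambda>0$, we get $W(\tau,s)\ge1$ on $G$ if $M$ is large. A second use of Lemma 2.3(c) gives $\bar I(t,s+t)\gtrsim\bar S_0(s)$ for $s\in G$ and $\tau\le t\le2\tau$. So $\|I\|_{L^2}\gtrsim\rho\sqrt\tau$, with a constant independent of $\varepsilon$ and $u$. ∎

## 3 Uniqueness beyond the Square Integrable Case

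The loss of uniform continuity does not immediately destroy uniqueness. We now locate the point where uniqueness fails.

Let $m_a(da')=w(a-a')\,da'$, where $w\ge0$ is even, supported in $[-A,A]$, and bounded outside every neighbourhood of $0$. Assume that

$$w(h)=|h|^{-1/2}\,\omega\big(\log_2(1/|h|)\big)\quad\text{for small }|h|. \tag{6}$$

Here $\omega:[1,\infty)\to(0,\infty)$ is nondecreasing, and $q_0\le\omega(2r)/\omega(r)\le q_1$ for some constants $1<q_0\le q_1$. Then $w\in L^q$ for all $1\le q<2$.

**Theorem 3.1.** For every $T$, every control and every nonnegative $y_0\in\mathcal H$, the model (SVIR) has a nonnegative solution on $[0,T]$. Consider the condition

$$\int_1^\infty\frac{dr}{r^{1/3}\,\omega(r)^{2/3}}=\infty. \tag{7}$$

(i) If (7) holds, the nonnegative solution is unique. This remains true with "$\le$" in (6).

(ii) If (7) fails, then for every $\varepsilon\in(0,T)$ there is a nonzero $S_0\ge0$ with $\|S_0\|_{L^2}\le\varepsilon$ such that, for every control, the datum $(S_0,0,0,0)$ has two nonnegative solutions. One has $I\equiv0$. In the other, at least half of the initial population is infected at some time $t\le\varepsilon$.

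*Proof:* For $l\ge0$ put

$$h_l=2^{-2^l},\qquad\omega_l=\omega(2^l),\qquad b_l=2^l/\omega_l .$$

Then $h_{l+1}=h_l^2$. The growth bounds on $\omega$ show that $\int_{|h|<h_l}w\lesssim h_l^{1/2}\omega_l$, and that (7) is equivalent to $\sum b_l^{2/3}=\infty$.

**Step 1: Existence.** Let $\ell_-$ be a force, independent of $x$, such that

$$\ell\ge\ell_-\quad\Longrightarrow\quad\Phi(\ell)\ge\ell_- . \tag{8}$$

The choice $\ell_-=0$ is always possible. We show that $\Phi$ has a fixed point in

$$\mathcal C=\{\ell\in L^2(Q,C(\overline\Omega)):\ \ell_-\le\ell\le\|\lambda\|_\infty\,(w*N)(a-t)\}.$$

This set is closed and convex. By (8) and Lemma 2.3(a), it contains $\Phi(\ell_-)$ and is invariant under $\Phi$.

To prove continuity, let $\tilde\ell\to\ell$ in $\mathcal C$. Lemma 2.3(b) gives $Z_T\to0$ in $L^1$. Since $Z_T\le2N$, the convergence also holds in $L^2$. Young's inequality then gives $\Phi(\tilde\ell)\to\Phi(\ell)$.

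To prove compactness, note that $\Lambda:L^2(\mathcal I,L^1(\Omega))\to L^2(\mathcal I,C(\overline\Omega))$ is a norm limit of finite rank operators built from functionals

$$I\mapsto\iint I(a,x)\,v_1(a)v_2(x)\,dx\,da .$$

Here $v_1\in C_c^1(\mathcal I)$, and $v_2$ is smooth with $\partial_\nu v_2=0$. Indeed, approximate $w$ in $L^1$ by a continuous function, apply the Stone–Weierstrass theorem, and smooth the spatial factors with the Neumann heat semigroup.

On cohort $s$, the quantity $v_1\int I[\ell]v_2\,dx$ is $O(N(s))$, and its time derivative is $O((1+w*N)N)$. The increment of each functional between times $t$ and $t'$ is thus at most

$$C\int N\min\{1,(1+w*N)|t-t'|\}\,ds .$$

This tends to zero with $|t-t'|$, uniformly for $\ell\in\mathcal C$. By the Arzelà–Ascoli theorem, $\Phi(\mathcal C)$ is precompact. Schauder's theorem gives a fixed point.

**Step 2: A multiplier estimate.** Split $N$ into the pieces

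$$N_0=N\mathbf 1_{\{N\le1/h_0\}},\qquad N_l=N\mathbf 1_{\{1/h_{l-1}<N\le1/h_l\}}\quad(l\ge1).$$

The sequence $\eta_l=\|N_l\|_2+h_l$ is square summable. Let $0\le Z\le2N$.

For $|h|\ge h_{l+2}$ we have $w(h)\lesssim\omega_l|h|^{-1/2}$. The remaining part of $w$ has $L^1$ norm $\lesssim h_l^2\omega_l$. For the first part we use Hölder's inequality and the Hardy–Littlewood–Sobolev inequality $\||h|^{-1/2}*Z\|_4\lesssim\|Z\|_{4/3}$ [6, Thm. 4.3]. For the second we use $N_l\le1/h_l$ and Young's inequality. Together they give

$$\|N_l\,(w*Z)\|_{4/3}\lesssim\omega_l\eta_l\|Z\|_{4/3}.$$

The levels above $j$ satisfy

$$\|N\mathbf 1_{\{N>1/h_j\}}(w*Z)\|_{4/3}\le\|N\mathbf 1_{\{N>1/h_j\}}\|_{3/2}\,\|w\|_{12/7}\,\|Z\|_2\lesssim h_j^{1/3}.$$

Put $\tilde\eta_j=\sum_{l\le j}q_0^{\,l-j}\eta_l$. This sequence is again square summable, and $\omega_j\tilde\eta_j\ge\omega_0\eta_0>0$. Since $\omega_l\le q_0^{\,l-j}\omega_j$ for $l\le j$, we obtain

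$$\|N\,(w*Z)\|_{4/3}\lesssim\omega_j\tilde\eta_j\|Z\|_{4/3}+h_j^{1/3}\qquad\text{for all }j\ge0, \tag{9}$$

with a constant independent of $j$ and $Z$.

**Step 3: Proof of (i).** Take two nonnegative solutions with the same datum and control. In the notation of Lemma 2.3(b), we have $D_r\lesssim w*Z_r$ and $Z_r\le2N$. Hence

$$\|Z_t\|_{4/3}\lesssim E(t):=\int_0^t\|N\,(w*Z_r)\|_{4/3}\,dr .$$

By (9), $E'\lesssim\omega_j\tilde\eta_jE$ wherever $E\ge h_j^{1/3}$.

Suppose that $E(T)>0$. For each large $j$, the function $E$ rises from $h_j^{1/3}$ to $h_{j-1}^{1/3}$, and these rises occupy disjoint time intervals. During the $j$th rise, $\log E$ increases by $2^{j-1}(\log2)/3$. This takes time $\gtrsim b_j/\tilde\eta_j$. Thus $\sum b_j/\tilde\eta_j<\infty$, and Hölder's inequality gives

$$\sum b_j^{2/3}\le\Big(\sum b_j/\tilde\eta_j\Big)^{2/3}\Big(\sum\tilde\eta_j^2\Big)^{1/3}<\infty .$$

This contradicts (7). So $E\equiv0$ and the two solutions agree.

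**Step 4: Proof of (ii).** We build infinitely many age groups, each of which is seeded by the next narrower one. Choose a new positive sequence $(\eta_l)$ with

$$\sum\eta_l^2<\infty,\qquad\sum b_l/\eta_l<\infty,\qquad\inf_l\eta_{l+1}/\eta_l>0. \tag{10}$$

Since (7) fails, $\eta_l=b_l^{1/3}$ is one such choice. For a large integer $l_0$, set

$$G_l=\Big(\frac A2+\frac{h_l}2,\ \frac A2+h_l\Big),\qquad S_0=\frac1{|\Omega|}\sum_{l\ge l_0}\eta_lh_l^{-1/2}\mathbf 1_{G_l}.$$

Define the rates $\rho_l=c_1\omega_l\eta_l$, where

$$c_1=\tfrac14e^{-C_0T}(\min\lambda)\min\{1,\inf_l\eta_{l+1}/\eta_l\},$$

and the times

$$t_l=\sum_{i\ge l}\rho_i^{-1}\log\big(1+h_i^{-1/2}\big)\lesssim\sum_{i\ge l}b_i/\eta_i .$$

By (10), we can choose $l_0$ so that $\|S_0\|_{L^2}\le\varepsilon$, $t_{l_0}\le\varepsilon$, $t_{l_0}+h_{l_0}<A/2$ and $e^{-C_0t_{l_0}}(1-e^{-1})\ge\frac12$. We also require (6) to hold for $|h|\le h_{l_0}$.

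Let $W_l=0$ on $[0,t_{l+1}]$, let $W_l=1$ on $[t_l,T]$, and let

$$W_l'=\rho_l\big(W_l+h_l^{1/2}\big)\quad\text{on }(t_{l+1},t_l).$$

The definition of $t_l$ makes $W_l$ continuous. Put $\ell_-(t,s+t)=W_l'(t)$ for $s\in G_l$ and $l\ge l_0$, and put $\ell_-=0$ elsewhere.

We verify (8). Let $\ell\ge\ell_-$ and $t\le t_{l_0}$. Since $1-e^{-W}\ge W/2$ on $[0,1]$, Lemma 2.3(c) gives

$$\int_{G_l}\bar I(t,s+t)\,ds\ge\tfrac14e^{-C_0T}\eta_lh_l^{1/2}\,W_l(t).$$

For $s\in G_l$ and $s'\in G_l\cup G_{l+1}$ we have $w(s-s')\ge h_l^{-1/2}\omega_l$. Therefore

$$\Phi(\ell)(t,s+t,x)\ge\rho_l\big(W_l(t)+h_l^{1/2}W_{l+1}(t)\big)\ge W_l'(t).$$

The last inequality holds because $W_{l+1}=1$ wherever $W_l'\ne0$. This proves (8).

Step 1 now yields a solution with $\ell\ge\ell_-$. It has $W(t_{l_0},s)\ge1$ on every $G_l$, so Lemma 2.3(c) gives $\bar I(t_{l_0},s+t_{l_0})\ge\frac12\bar S_0(s)$. The infection-free solution is $y[0]$. ∎

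For a slightly stronger singularity, both solutions have the full regularity used in [2].

**Corollary 3.2.** Let $\omega(r)=r^2$, and let the coefficients, $\lambda$ and the control be independent of the space variables. Then there are arbitrarily small data in $\mathcal H$ with two nonnegative weak solutions in $Y\cap C([0,T],\mathcal H)$. The kernel satisfies (1) with $L^q$ in place of $L^2$ for every $q<2$.

*Proof:* Here $b_l=2^{-l}$, and $\eta_l=2^{-3l/4}$ satisfies (10). Carry out Steps 1 and 4 with forces independent of $x$. Both solutions are then independent of $x$ and lie in $X_2$. It remains to show that $\delta y\in L^2$.

The incidence $F=\ell(S+\varphi_1V+\varphi_2R)$ satisfies $F\lesssim(w*N)N$. The equation for $I$ gives $\int_{J_s}F\,dt\lesssim N(s)$. Since $|\delta y|\lesssim F+N$, it suffices to prove that $\int N^2(w*N)\,ds<\infty$.

For $s<0$, the function $N$ is bounded. These cohorts contribute a finite amount to the integral and a bounded amount to $w*N$. Now let $s\in G_l$. A group $G_i$ with $i\le l$ contributes $\lesssim\eta_i\omega_i=2^{5i/4}$ to $(w*N)(s)$. The groups with $i>l$ lie at distance at least $h_l/4$ and have total mass $\lesssim\eta_lh_l$, so together they contribute $\lesssim\eta_l\omega_l$. Hence

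$$\int_{s>0}N^2(w*N)\,ds\lesssim\sum_l\eta_l^2\,2^{5l/4}=\sum_l2^{-l/4}<\infty .\qquad∎$$

## 4 Existence of an Optimal Control

For bounded data, Theorem 2.2 allows every contact measure. The remaining difficulty in the direct method is the weak limit of $\Lambda(y_n)y_n$. A finite measure is called *Rajchman* if its Fourier transform tends to zero at infinity.

**Lemma 4.1.**

(a) If $\kappa$ is Rajchman, so is every finite complex measure that is absolutely continuous with respect to $\kappa$.

(b) If $\kappa$ is not Rajchman, there are $\zeta_n\to\infty$ and a nonzero $\chi\ge0$ such that $\cos(\zeta_nh)\to\chi$ weakly* in $L^\infty(\kappa)$.

*Proof:* Part (a) follows from the density of trigonometric polynomials in $L^1(\kappa)$. For (b), choose $\zeta_n'\to\infty$ such that $e^{i\zeta_n'h}$ has a weak* limit $\chi_0\ne0$. Then $e^{i(\zeta_n'-\zeta_j')h}\to|\chi_0|^2$ as first $n\to\infty$ and then $j\to\infty$. The unit ball is weak* metrizable, so we may take a diagonal sequence and then real parts. ∎

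**Lemma 4.2.** Let $y_n\rightharpoonup y$ and $z_n\rightharpoonup z$ in $Y$, with both sequences bounded in $X_2$ and $\Lambda(y_n)z_n$ bounded in $L^2(Q,H)$. Suppose that $\kappa$ is Rajchman, or that one of the two sequences is constant. Then $\Lambda(y_n)z_n\rightharpoonup\Lambda(y)z$ in $L^2(Q,H)$.

*Proof:* The limits lie in $X_2$ by the lemmas of Mazur and Fatou. It suffices to test with functions $\theta(t)^2\phi(a,x)$, where $\theta\in C_c^\infty(0,T)$ and $\phi$ is bounded. For scalar components this produces terms

$$B(y,z)=\int_0^T\!\theta(t)^2\!\int\!\!\iint\Theta(a,a',x,\xi)\,z(t,a,x)\,y(t,a',\xi)\,d\xi\,dx\,dm\,dt,\qquad\Theta\in L^1(m;L^2(\Omega^2)).$$

The operator $\Lambda_0$ gives terms of the same form with Lebesgue measure in place of $m$, and that gap measure is Rajchman.

The Cauchy–Schwarz inequality gives $|B(y,z)|\lesssim\|\Theta\|\,\|y\|_{X_2}\|z\|_{X_2}$. By density we may thus assume that $\Theta=\psi(a,a')v_1(x)v_2(\xi)$, with $\psi$ bounded and $v_1,v_2\in H^1(\Omega)$. Put

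$$p_n(s,a)=\theta(a-s)\,(z_n(a-s,a),v_1)_{L^2},\qquad q_n(s,a)=\theta(a-s)\,(y_n(a-s,a),v_2)_{L^2}.$$

These functions converge weakly in $L^2(\mathbb R;H^1(\mathcal I))$ and vanish for $s\notin[-T,A]$. Plancherel's theorem in $s$ gives

$$B(y_n,z_n)=\frac1{2\pi}\int_{\mathbb R}\int e^{i\zeta(a-a')}\,\hat p_n(\zeta,a)\,\overline{\hat q_n(\zeta,a')}\,\psi\,dm\,d\zeta .$$

The transforms $\hat p_n,\hat q_n$ converge pointwise and are uniformly bounded. So the integral over $|\zeta|\le M$ converges for every $M$.

If one sequence is constant, the integral over $|\zeta|>M$ is uniformly small for large $M$, by the Cauchy–Schwarz inequality. If $\kappa$ is Rajchman, it is uniformly small because

$$\sup_{\|p\|_{H^1},\,\|q\|_{H^1}\le1}\Big|\int e^{i\zeta(a-a')}p(a)\overline{q(a')}\,\psi\,dm\Big|\to0\qquad(|\zeta|\to\infty).$$

This follows from Lemma 4.1(a) and the compactness of the embedding $H^1(\mathcal I)\subset C(\overline{\mathcal I})$. ∎

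**Theorem 4.3.** Let $\kappa$ be Rajchman and $y_0\in L^\infty(\mathcal I,H)$.

(a) Replace $K(u)y$ in (2) by $uK_0$ with $K_0\in\mathbb R^d$, and let $T$ be sufficiently small. Then every convex functional of $(y,u)$ that is continuous on $L^2$ attains its minimum over every nonempty closed convex set of controls. If $m=0$, it is enough that $y_0\in\mathcal H$.

(b) For (SVIR) with $y_0\ge0$ and any $T$, every convex functional of $(y,uS)$ that is continuous on $L^2$ attains its minimum over all controls.

*Proof:* The states of a minimizing sequence are bounded in $X_2\cap Y$, and their infection terms are bounded in $L^2$. In (a), this follows from Lemma 2.1 and the proof of Theorem 2.2, which allows a bounded source. In (b), it follows from Corollary 2.4.

Pass to weakly convergent subsequences. Lemma 4.2 identifies the limit of the infection term, and the solution map of Lemma 2.1 is weakly continuous. In (b), the weak limit $v$ of $u_nS_n$ satisfies $0\le v\le\bar uS$, so $v=uS$ for some control $u$. In both cases the limit is admissible, and weak lower semicontinuity completes the proof. ∎

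Part (a) gives the conclusion of [2, Rem. 3.2] without factorization or nonlocality in time. The next result shows that the Rajchman condition in (b) cannot be weakened. Adding Lebesgue measure to $m$ does not affect that condition.

**Theorem 4.4.** Suppose that $\kappa$ is not Rajchman and that $m_a(da')\ge c_0\,da'$ for some $c_0>0$. Consider (SVIR) with constant coefficients, $\varphi_1\ne1$, $\lambda=1/|\Omega|$ and $y_0=(1,0,1,0)$. For every $T$ and $\bar u$ there is a bounded target $y_d$ such that $\|y(u)-y_d\|^2_{H^{-1}(Q\times\Omega)}$ has no minimum over the controls.

*Proof:* Take $\zeta_n$ and $\chi$ from Lemma 4.1(b), and put $g_n(s)=\mathbf 1_{\{s>0\}}\cos(\zeta_ns)$. Let $y_n$ be the state for $u_n=\frac{\bar u}2(1+g_n(a-t))$, let $y^0$ be the state for $u=\bar u/2$, and set $z_n=y_n-y^0$. These functions are independent of $x$ and uniformly bounded. Along a subsequence, $y_n\rightharpoonup y_d=y^0+z$ in $Y$. The convergence is strong in $H^{-1}$, so the infimum is zero. We show that $y_d$ is not a state.

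All the following expansions are uniform in $n$ and in the cohort. Lemma 2.1 gives $z_n=O(t)$. The equations for $I$ and $R$ then give $z_n^I,z_n^R=O(t^2)$. The control cancels in the sum of the four equations, so the sum of the components of $z_n$ is $O(t^2)$ for $a>t$. The ages $a<t$ fill an interval of length at most $t$. Hence the births differ by $O(t^2)$.

Put $\Sigma=S+\varphi_1V+\varphi_2R$ and $\vartheta=(1-\varphi_1)\bar u/2\ne0$. Integrating the equations for $S$ and $V$, and then the equation for $I$, we get

$$z_n^\Sigma=-\vartheta\,t\,g_n(a-t)+O(t^2),\qquad z_n^I=-\vartheta\,\Gamma(t,a)\,g_n(a-t)+O(t^3).$$

Here $\Gamma(t,a)=\int_0^tr\,\Lambda(I^0)(r,a-t+r)\,dr$ for $a>t$. By Lemma 2.3(c) and the lower bound on $m_a$, the function $\Gamma$ is comparable to $t^2$ for small $t$.

For $a,a'>t$,

$$2g_n(a-t)g_n(a'-t)=\cos\zeta_n(a-a')+\cos\zeta_n(a+a'-2t).$$

The last term disappears in the limit, by the Riemann–Lebesgue lemma in $t$. For small $\tau$ we therefore have

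$$\liminf_n\int_0^\tau\!\!\int_{\mathcal I}\Lambda(z_n^I)z_n^\Sigma\,da\,dt\ge C^{-1}\tau^4\int_{\{a,a'>\tau\}}\chi(a-a')\,dm-C\tau^5\gtrsim\tau^4 .$$

On the other hand, $g_n\rightharpoonup0$ gives $z^\Sigma=O(t^2)$ and $z^I=O(t^3)$. The corresponding integral for $z$ is thus $O(\tau^6)$. The terms of $\Lambda(I_n)\Sigma_n$ that are linear in $z_n$ converge by Lemma 4.2. So $\Lambda(I_n)\Sigma_n$ does not converge weakly to $\Lambda(I_d)\Sigma_d$.

The equation for $I$ contains no control, and all its other terms converge weakly. Hence $y_d$ violates this equation and is not a state. ∎

## 5 Examples

**Example 5.1 (One partner age).** Let $m_a=\delta_{\psi(a)}$, where $\psi\in C^1(\overline{\mathcal I})$ maps $\mathcal I$ into itself and $\psi'\ne1$ everywhere. Then $\kappa$ has a bounded density. Theorem 2.2 with $p=2$ and Theorem 4.3 both apply, although the kernel is not a function. For transmission within a cohort, $\psi(a)=a$, the measure $\kappa$ is an atom. Then Theorem 2.5 applies, and so does Theorem 4.4 once background mixing is added.

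**Example 5.2 (Assortative mixing).** Let $w(h)=|h|^{-1/2}(\log1/|h|)^{\alpha}$ near $0$. For (SVIR) with nonnegative $L^2$ data, Sections 2 and 3 give the following.

| Range of $\alpha$ | Uniqueness for all data | Uniform continuity on balls, for short times |
|---|---|---|
| $\alpha<-\frac12$ | yes | yes (Lipschitz) |
| $-\frac12\le\alpha\le1$ | yes | no |
| $\alpha>1$ | no | no |

If the kernel with $\alpha=1$ is multiplied by $(\log\log1/|h|)^{\alpha'}$, uniqueness holds exactly when $\alpha'\le\frac32$.

**Example 5.3 (Cantor gaps).** Let $A\ge1$ and $\theta>2$. Let $\nu_\theta$ be the law of $h=\sum_{j\ge1}\pm\theta^{-j}$ with independent fair signs. Take for $m_a$ Lebesgue measure plus the law of $a-h$, both restricted to $\mathcal I$. Then $\kappa=(A-|h|)_+(dh+\nu_\theta)$.

By the theorem of Erdős and Salem [10, Ch. IV], $\nu_\theta$ is Rajchman if and only if $\theta$ is not a Pisot number. By Lemma 4.1(a), the same holds for $\kappa$. In the model of Theorem 4.4, all convex continuous state costs therefore attain their minimum exactly when $\theta$ is not Pisot. This holds for $\theta=3+1/n$ with $n\ge2$, and it fails for $\theta=3$.

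## Conclusions

The well-posedness theorem of Azmi and Schlosser extends to every contact measure whose age gap has a square integrable density. Away from the extreme ages, it extends no further. For the SVIR model and the kernels (6), uniqueness survives exactly as long as (7) holds. The Fourier decay of the same gap measure decides whether the infection term passes to weak limits.

Three questions remain. We have not relaxed the spatial part of the kernel. Theorem 2.5 does not cover singularities that accumulate only at the ages $0$ or $A$. The counterexample in Theorem 4.4 uses distributed controls and a tracking cost, so it makes no claim about the particular cost and the finitely many age classes of [2].
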